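# QUASI-EXTREMALITY AND STABILIZATION BY CONTINUOUS DYNAMIC FEEDBACK

Claude

*Autonomous unpublished manuscript*

A smooth control system is locally stabilizable by continuous time-invariant dynamic feedback if neither its input-output map nor its right-hand side is quasi-extremal at the equilibrium, and its linearization has no nonzero purely imaginary uncontrollable mode. When the uncontrollable modes are real, we obtain a necessary and sufficient second-order test for all nearby systems to be both locally controllable and stabilizable in this sense.

## INTRODUCTION

We consider a smooth system near an equilibrium:

ẋ = f(x, u), x ∈ ℝⁿ, u ∈ ℝᵐ, f(0, 0) = 0. (1)

Controllability of (1) does not imply the existence of a continuous time-invariant stabilizing feedback. Brockett's condition is necessary: f must map neighborhoods of the origin onto neighborhoods of the origin [2, 3]. So is Coron's finer homological condition [4]. Adding integrators removes neither obstruction, although it can help in other ways [5].

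The general sufficient conditions give up continuity [6] or time invariance [7]. Those known to us that keep both concern special classes, such as planar or homogeneous systems [5, 8]. Coron has asked whether suitable controllability and topological conditions suffice for dynamic stabilization of analytic systems [9, Chap. 11].

Agrachev and Gamkrelidze [1] showed that extremality, which is hard to test, has an exact second-order criterion once it is replaced by its closure under perturbations, quasi-extremality. We apply their criterion to two maps, the input-output map and f itself. Theorem 1 says that, under a restriction on imaginary modes, the system is dynamically stabilizable if neither map is quasi-extremal. Theorem 2 gives the converse when the uncontrollable modes are real. In that class, if all nearby systems are locally controllable and satisfy Brockett's condition, then all nearby systems are dynamically stabilizable. We do not treat static feedback, or Coron's question for systems that are controllable only at higher order.

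Several ideas in the proofs have precedents. Following auxiliary equilibria toward the origin is Coron's phantom tracking [10]. Proposition 3 is a continuous counterpart of the uniting of controllers [11], based on Conley's continuation of attractors [12]. Lemma 2 adapts the marker arguments of Lindenstrauss and Gutman [13]. Lemma 1 is a parametric form of the Fundamental Lemma of [1]; compare [14]. Condition (P) of Sec. 2 is a frequency inequality of Popov–Yakubovich type [15]; related quadratic obstructions appear in [16].

For a smooth germ Φ with finite-dimensional target, let Φ′ be its differential and Φ″: ker Φ′ × ker Φ′ → coker Φ′ its Hessian. Put

ind Φ = min {ind ψΦ″ | ψ ∈ (im Φ′)^⊥, ψ ≠ 0},

where ind ψΦ″ is the negative index and the minimum of the empty set is +∞. We call Φ *quasi-extremal* if ind Φ < dim coker Φ′. For input-output maps this agrees with the definition in [1], by Theorem 1 there.

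We use two known facts about germs between finite-dimensional spaces that are not quasi-extremal. They form a C²-open set [1, Lemma 5]. Also, the quadratic map v ↦ Φ″(v, v) of such a germ has a zero at which its differential is surjective [17, Chap. 20].

## 1. Systems That Are Not Quasi-Extremal

Write f′ = (A, B) for the differential at the origin, and let V be the controllable subspace of (A, B). The *uncontrollable modes* are the eigenvalues of A on ℝⁿ/V. Let F_T be the germ at the zero control of the map u(·) ↦ x(T), with x(0) = 0. Then im F_T′ = V. Nearby systems are always smooth and have the same equilibrium.

**Definition 1.** System (1) is *locally controllable* if, for every neighborhood 𝒰 of (0, 0), any two points sufficiently close to 0 can be joined by a trajectory with (x(t), u(t)) ∈ 𝒰. The time is not prescribed.

**Definition 2.** System (1) is *dynamically stabilizable* if there are continuous functions u(x, w), v(x, w), w ∈ ℝᵖ, vanishing at the origin, for which the origin is locally asymptotically stable for

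ẋ = f(x, u(x, w)), ẇ = v(x, w).

**THEOREM 1.** *Assume that:*

*(I) F_T is not quasi-extremal for some T > 0;*

*(II) the germ of f at (0, 0) is not quasi-extremal;*

*(III) either there is no nonzero purely imaginary uncontrollable mode, or (I) holds for every T > 0.*

*Then every system sufficiently C²-close to (1) is locally controllable and dynamically stabilizable. One can take p = 3n + 6 and a feedback smooth outside the origin.*

The proof rests on three propositions. The first corrects families of trajectories. The second constructs contractible trapping regions that tend to the origin, without necessarily containing it. The third passes from one attractor to another by means of one additional variable.

### 1°. Steering with parameters

**LEMMA 1.** *Let Φ₀ be a smooth map from a ball about 0 in ℝᴺ to ℝⁿ, with Φ₀(0) = 0, corank k at 0, and ind Φ₀ > D + k. There are δ, C > 0 with the following property. Let P be a manifold of dimension at most D, and let Φ_p, p ∈ P, be a continuous family in C² with ‖Φ_p − Φ₀‖ < δ. Then there is a continuous c: P → ℝᴺ such that*

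Φ_p(c(p)) = 0, |c(p)| ≤ C|Φ_p(0)|^{1/2}.

*Proof.* Solve the equations along im Φ₀′ by the implicit function theorem. If k = 0, we are done. Otherwise there remain maps G_p from a ball in ker Φ₀′ to ℝᵏ, with |G_p(0)| ≤ C|Φ_p(0)|.

Put Q = Φ₀″ and M = ‖Q‖. By compactness there is γ > 0 such that, for each unit ψ, we have ψQ(h, h) ≤ −2γ|h|² on a subspace of dimension greater than D + k. Shrinking the ball and δ, we may assume that the second derivatives of all G_p are within γ/2 of Q.

Suppose that a continuous approximation c(p) is given. On the open set where g = |G_p(c(p))| is positive, put ψ = G_p(c(p))/g and

S_p(h) = ψQ(h, h) + Λ|dG_p(c(p))h|²/g,

with Λ > 0 to be chosen. This form has more than D eigenvalues at most −2γ.

There is a continuous unit vector h(p) with S_p(h(p)) ≤ −γ. Indeed, choose a smooth family S̃_p within γ/4 of S_p, and a smooth function χ ≥ 0 that is positive exactly on (−∞, −5γ/4). The operators χ(S̃_p) have rank greater than D. By Sard's theorem, χ(S̃_p)h₀ vanishes nowhere for almost every constant vector h₀. Normalize this vector.

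Replace c by c + (αg)^{1/2}h, leaving it unchanged where g = 0. We have ψQ(h, h) ≤ −γ and |dG_p h|² ≤ Mg/Λ. By Taylor's formula, the new residual divided by g is at most

|ψ + (α/2)Q(h, h)| + (αM/Λ)^{1/2} + αγ/4 ≤ 1 − αγ/4 + α²M²/8 + (αM/Λ)^{1/2}.

For α small and then Λ large, this is at most 1 − αγ/8. Start at c = 0 and iterate. The steps are dominated by a geometric series with sum O(|G_p(0)|^{1/2}). For small δ they therefore stay in the ball and converge uniformly to a solution. ∎

**Proposition 1.** *Suppose that ind F_{T₀} ≥ 1, and put T = (D + n + 1)T₀. There are δ, C > 0 and a finite-dimensional space W of smooth controls supported in (0, T) with the following property.*

*Let dim P ≤ D, and let x₀(p), x₁(p), υ(p, t), d(p, t) be continuous and bounded by δ. Let Δ(p) be the distance from x₁(p) to the endpoint of the solution of*

ẋ = f(x, υ) + d, x(0) = x₀(p), 0 ≤ t ≤ T.

*Then there is a continuous c: P → W, with ‖c(p)‖_∞ ≤ CΔ(p)^{1/2}, such that the control υ + c leads exactly to x₁(p).*

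*The same assertion holds for all systems sufficiently C²-close to f.*

*Proof.* Place elements v₁, …, v_j of ker F′_{T₀} on successive intervals of length T₀. Each linear response returns to zero at the end of its interval. Hence the Hessian of F_{jT₀} on their sum is

Σᵢ e^{(j−i)T₀A} F″_{T₀}(vᵢ, vᵢ).

Since V^⊥ is invariant under e^{tA}, it follows that

ind F_{jT₀} ≥ j. (2)

Thus ind F_T > D + n. The first two differentials of F_T are continuous in the L² norm. By density and compactness of the sphere of covectors, we can choose W so that F_T|W has the same image of the differential and index greater than D + n. Apply Lemma 1 to the maps c ↦ x(T) − x₁(p), which are C²-close to F_T|W. ∎

Taking P to be a point proves the controllability assertion of Theorem 1. Note also that no correction is made where Δ = 0.

We now adjoin to (1) one scalar integrator, which does not affect (I)–(III). Until the end of this section, n denotes the increased dimension. Fix D = 2n, choose T as in Proposition 1, and put

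ℓ = 3T, Θ = (3n + 5)ℓ.

By (III), taking T₀ small in the second alternative, we may assume that

no uncontrollable mode has the form iω with |ω| ≥ 2π/Θ. (3)

Condition (3), condition (II) and the conclusion of Proposition 1 persist under C²-small perturbations. We will use only these three properties, so it suffices to stabilize f itself.

### 2°. Trapping cells

Adjoin integrators b ∈ ℝⁿ and write the resulting system as

ż = g(z, v), z = (x, b), v = (u, ḃ).

A compact set is *trapping* if the closed-loop flow takes it into its interior for every positive time.

**Proposition 2.** *For σ in an interval J = (0, σ₀) there are feedbacks v_σ(z), smooth in (z, σ), and sets C_σ ⊂ ℝ²ⁿ, with the following properties.*

*i) Each C_σ is homeomorphic to a closed ball.*

*ii) Both sup |v_σ| and max {|z| : z ∈ C_σ} are O(σ).*

*iii) Over each compact interval in J, the union of the sets C_σ × {σ} is trapping for the closed loop supplemented by σ̇ = 0.*

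*Proof.* **I) Regular equilibria.** Split f = (f₁, f₂) along im f′ and a complement. The map

(σ, ζ) ↦ (σ⁻¹f₁(σζ), σ⁻²f₂(σζ))

extends smoothly to σ = 0. There it has a regular zero, by (II). The implicit function theorem gives a smooth curve of equilibria (x̄_σ, ū_σ) = O(σ). For σ > 0 the differential (A_σ, B_σ) of f at these points is surjective, and its kernel has a limit as σ → 0.

For a generic matrix K, the graph of K is transversal to this limit. Also, A + BK then has no purely imaginary eigenvalues other than uncontrollable modes. Thus, for small σ > 0, the matrix

L_σ = A_σ + B_σK

is invertible. By (3), its flow has no periodic orbit of period at most Θ. We choose K first for the original system and then use the feedback ±x_n on the added integrator. With the appropriate sign, L_σ lies in the component of −I in GL(n, ℝ).

**II) An auxiliary flow.** Choose a smooth bounded family of invertible matrices L_σ(s), equal to L_σ for s ≤ 3 and to −I for s ≥ 4. For example, move σ to σ₀ and then follow a fixed path. Put

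ξ_σ(a) = λ_σ(|a|)L_σ(|a|)a, a ∈ ℝⁿ.

Here 0 < λ_σ ≤ 1 is smooth, equals 1 on [0, 1], and equals a small number ε(σ) on [2, ∞).

The only zero of ξ_σ is the origin, and there is no periodic orbit of period at most Θ. Indeed, an orbit contained in |a| ≤ 3 is a slowed linear orbit, and in |a| ≥ 4 the flow is radially inward. Along an orbit meeting 3 ≤ |a| ≤ 4, the nonzero vector ξ_σ/ε(σ) hardly changes during time Θ if ε(σ) is small.

Regard ξ as a field on 𝓜 = ℝⁿ × J, with flow φ_t. A *box* of length l is a set φ_{[0,l]}Ū on which the flow coordinates are injective. Its *base* U is a relatively compact open subset of a transversal disc.

**LEMMA 2.** *For each ρ > 0 there is a family of pairwise disjoint boxes of length ℓ, finite over each compact part of J, such that every forward orbit starting in ρ ≤ |a| ≤ 5 meets one of their bases. Each base can be taken inside a time translate of an arbitrarily small transversal disc.*

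*Proof.* Choose small closed transversal discs Σ₁, Σ₂, …, finitely many over each compact part of J, which together meet all these orbits. Each lies in a slightly larger open disc that is the base of a box of length Θ.

We add boxes successively so as to catch the orbits from Σ_j. The bases will have smooth boundaries, in the following general position: whenever an orbit segment of length at most Θ meets several boundaries, the hypersurfaces swept out by them are transversal along that segment. These hypersurfaces are tangent to ξ and dim 𝓜 = n + 1. Such a segment therefore meets the boundaries at most n times.

Consider the compact set of q ∈ Σ_j for which φ_{(0,Θ)}q meets none of the bases already chosen. For each such q, one of the n + 1 disjoint segments

φ_{[(3i−1)ℓ, (3i+1)ℓ]}q, i = 1, …, n + 1,

misses the closures of all these bases. For each i this is an open condition on q. Cover our compact set by relatively compact open sets Uᵢ of the larger disc, with the i-th condition holding on Ūᵢ. Add the bases φ_{3iℓ}Uᵢ. Their boxes are disjoint from one another and from the earlier boxes.

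To retain general position, choose the boundaries of the Uᵢ one at a time as level sets of smooth functions. By Sard's theorem, the levels can be taken regular on each of the countably many local intersections of the earlier swept hypersurfaces with the disc. ∎

**III) Reference trajectories.** Call a continuous triple (π, υ, d) on 𝓜 a *reference* if, along the orbits of ξ,

π̇ = f(π, υ) + d.

We will use a small smooth positive function r(σ), to be chosen last. All boxes and cutoffs are independent of r. Constants in estimates involving r are locally bounded in σ.

Let χ(a) be a smooth cutoff, equal to 1 for |a| ≤ 1 and to 0 for |a| ≥ 2. Start with

π = x̄_σ + rχa, υ = ū_σ + rχKa,

and define d by the reference equation. Then d = O(r) everywhere, d = O(r²) for |a| ≤ 1, and d = 0 for |a| ≥ 2.

First we remove the defect on 1 ≤ |a| ≤ 2. Choose boxes of length T, finitely many over each compact part of J, with cutoffs χᵢ supported in their interiors. Arrange that the sets {χᵢ = 1} cover this annulus. All these boxes avoid a region |a| ≤ ρ, with fixed ρ < 1.

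In each box in turn, replace d by (1 − χᵢ)d. Use Proposition 1, with the base as parameter space, to restore the old values of π at the end of the box. Nothing changes on its boundary. The resulting reference has d = O(r²) everywhere.

Next we create regions where π determines a locally. Take the boxes of Lemma 2 for this ρ. Enlarge each base U slightly to U⁺, keeping the boxes disjoint. On each enlarged box choose a smooth map κ to ℝⁿ that is a local diffeomorphism for fixed σ and carries ξ to the linear field L_σ. To obtain κ, embed the slices of the small disc into a transversal of the linear field and extend along the flow. Then

(x̄_σ + rκ, ū_σ + rKκ, d_κ) (4)

is a reference on the box, with d_κ = O(r²).

Use coordinates (q, t) ∈ U⁺ × [0, 3T]. Let α(q) be a cutoff with compact support in U⁺, equal to 1 on U. Interpolate the old υ and d with those in (4). As weight use α(q) times a cutoff in t that equals 1 on [T, 2T] and vanishes near the ends. Then proceed as follows.

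- On [0, T], use Proposition 1 to steer from the old π(q, 0) to (1 − α)π(q, T) + α(x̄_σ + rκ(q, T)).
- On [T, 2T], make no correction.
- On [2T, 3T], steer to the old π(q, 3T).

The boundary of the box is again unchanged, and still d = O(r²). On U × (T, 2T) we now have π = x̄_σ + rκ.

Over a compact part of J we have performed finitely many operations. Each changes a small deviation from (x̄_σ, ū_σ, 0) into one bounded by a constant times its square root. If σ₀ and r(σ) are small enough, all these uses of Proposition 1 are therefore legitimate, and

|π − x̄_σ| + |υ − ū_σ| ≤ σ.

Let 𝒢 be the union of the middle parts U × (T, 2T) and the part of |a| < ρ outside the enlarged boxes. On the latter part put κ = a. Then 𝒢 is open and independent of r, and π = x̄_σ + rκ on 𝒢.

Every forward orbit in |a| ≤ 5 meets 𝒢. If it visits |a| ≥ ρ, this follows from Lemma 2. Otherwise it stays in |a| < ρ, and it cannot stay forever in a union of disjoint boxes.

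**IV) The feedback.** By compactness over compact parts of J, there are a smooth β ≥ 0 supported in 𝒢 and a smooth S(σ) > 0 such that

β̄(a) = S⁻¹∫₀ˢ β(φ_t a) dt > 0 for |a| ≤ 5.

The function η(a) = ∫₀ˢ (1 − t/S)β(φ_t a) dt satisfies ξη = β̄ − β.

Choose a smooth υ̃ with |υ̃ − υ| ≤ r². With a gain Λ(σ), define

u = υ̃(a), ȧ = ξ(a) + Λβ(a)(∂_aκ)⁻¹(x − x̄_σ − rκ(a))/r. (5)

This feedback is smooth. Put e = x − π(a). On 𝒢 the function π is smooth, and off the support of β the variable a follows ξ. In both cases,

ė = f(x, υ̃) − f(π, υ) − d − Λβe.

Let C₁ be a Lipschitz constant of f, and put h = |e|exp(−Λη). For |a| ≤ 5, the upper derivative of h satisfies

ḣ ≤ h(C₁ − Λβ̄ + C₂|e|/r) + O(r²),

where C₂ depends on σ and Λ but not on r.

Choose Λ so that Λβ̄ ≥ C₁ + 3. Choose a smooth δ(σ) > 0 such that h ≤ δr implies |e| ≤ r and C₂|e|/r ≤ 1. We also require the second term of ȧ in (5) to be at most ε(σ) there. Finally choose r ≤ σ so small that the O(r²) term is at most δr.

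Then h strictly decreases when h = δr, and |a| strictly decreases when |a| = 5. The set

{(x, a) | |a| ≤ 5, h ≤ δr}

is therefore trapping, also in the family over σ. In the continuous coordinates (a, e) it is a bundle of closed balls over a closed ball, and so is homeomorphic to a ball.

Put b = σa, and let C_σ be the image of this set. The set and the feedback on it are O(σ). Cutting off the feedback outside a neighborhood of the family completes the proof. ∎

By an *attractor* we mean a compact invariant asymptotically stable set. Let A_σ be the intersection of the forward images of C_σ. It is an attractor whose basin contains C_σ. By (iii), the A_σ over a compact interval form an attractor of the system with σ frozen.

### 3°. Bringing the origin into the basin

Adjoin further integrators y ∈ ℝ²ⁿ and τ ∈ ℝ. Denote by Y^{σ,c} the feedback

v = v_σ(z), ẏ = g(z, v_σ(z)) + z − y, τ̇ = c − τ.

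In the coordinates (z, y − z, τ − c) the closed loop is a product. Its attractor is {(z, z, c) | z ∈ A_σ}.

Choose R_σ = O(σ) so that all C_{σ′} with σ′ ≤ σ lie in the open ball of radius R_σ. Put c_σ = σ(T + 2) and

E_σ = {(z, z, 0) : |z| ≤ R_σ} ∪ {(z, z, τ) : z ∈ A_σ, 0 ≤ τ ≤ c_σ}.

**LEMMA 3.** *For small σ there is a smooth feedback Y_σ that coincides with Y^{σ,c_σ} near the attractor of the latter, and whose basin contains E_σ. As σ → 0, the forward orbits of E_σ shrink to the origin, and*

|Y_σ| ≤ o(1) + C(|z| + |y| + |τ|).

*Proof.* Cut off the closed-loop field g(z, v_σ(z)) outside the ball of radius 2R_σ, leaving it unchanged near C_σ. Call the resulting field X and its flow Φ_t. Since C_σ is a topological ball, there is a retraction 𝓡: ℝ²ⁿ → C_σ.

For |p| < 2R_σ, start from the control v_σ(Φ_t𝓡p). Correct it to a continuous family Γ(p, t), 0 ≤ t ≤ T, that steers p to Φ_T𝓡p. For the b-component add a constant, and for the x-component use Proposition 1. There is no correction when p ∈ C_σ, and Γ = O(σ^{1/2}).

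All the endpoints lie in the compact set Φ_T C_σ ⊂ int C_σ. Replace Γ by a globally defined smooth function of the same order of magnitude, uniformly very close to it for |p| ≤ R_σ.

Write t = τ/σ. For t ≤ T use the feedback

v = Γ(Φ_{−t}y, t), ẏ = X(y), ṫ = 1.

For t ≥ T + ε use Y^{σ,c_σ}, and interpolate between the two in the intervening strip. Trajectories cross that strip in time at most ε.

While t ≤ T, the point Φ_{−t}y is constant. A trajectory from (p, p, 0) therefore reaches t = T with z close to Φ_T p′, where p′ = 𝓡p ∈ C_σ. The same holds for a trajectory from (z, z, σt) with z ∈ A_σ and 0 ≤ t ≤ T, now with p′ = Φ_{−t}z ∈ A_σ.

If ε and the smoothing error are small, every trajectory from E_σ thus enters t ≥ T + ε with z ∈ C_σ. It then converges to the attractor. The size estimates follow from the construction. ∎

### 4°. Continuation of attractors

In the next proposition, ż = g(z, v) is any smooth control system on an open set O.

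**Proposition 3.** *Let v_λ, 0 ≤ λ ≤ 1, be a smooth family of feedbacks, constant near the ends, with |v_λ| < ε. Let 𝒜 ⊂ O × [0, 1] be an attractor for the closed loop with λ frozen, and suppose that 𝒜₀ attracts all of O. Let O′ ⊃ 𝒜₁ be open and forward invariant for v₁, with compact closure in the basin of 𝒜₁.*

*Adjoin an integrator θ. For every η > 0 there are a smooth feedback (v, θ̇) on O × (−η, η) and a number 0 < η′ < η such that:*

*i) it equals (v₀, −θ) outside a compact set;*

*ii) it equals (v₁, −θ) on O′ × (−η′, η′);*

*iii) every trajectory enters O′ × (−η′, η′);*

*iv) |v| < ε and |θ̇| < η.*

*Proof.* We first work with θ ∈ ℝ. By the converse Lyapunov theorem [18], there is a smooth proper function H ≥ 0 on the basin of 𝒜 that vanishes on 𝒜 and has negative derivative elsewhere. To avoid a boundary in λ, one may run the path forward and backward and work over a circle.

Choose c > 1 so that H ≤ c − 1 on O′ × {1}. Let Z ⊂ O be a sublevel set of H(·, 0) whose interior contains the projection of {H ≤ c + 1}.

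Choose a smooth λ(θ), equal to 0 for θ ≤ −3 and to 1 for θ ≥ −2. Put Ĥ(z, θ) = H(z, λ(θ)), with value +∞ off the basin. Using convex combinations of the v_λ, choose v(z, θ) so that

- v = v_{λ(θ)} when Ĥ ≤ c + 1 and θ ≤ 2;
- v = v₀ when |θ| ≥ 3, when z is near ∂Z, and when z ∉ Z.

Whatever θ does, z eventually enters Z and stays there.

Choose three smooth functions. The function p equals 1 on [0, c − 1], is positive on [0, c), and vanishes on [c, ∞]. The function q vanishes on [0, c], is positive on (c, ∞], and is constant on [c + 1, ∞]. The function s vanishes on (−∞, 1] and is positive on (1, ∞). For z ∈ Z and |θ| ≤ 4, put

θ̇ = −θp(Ĥ) − q(Ĥ) − s(θ).

Interpolate this expression to −θ in the strips 4 ≤ |θ| ≤ 5, and in a compact neighborhood of Z outside Z. Properties (i) and (ii), with η′ = 1, are then satisfied.

Every trajectory is bounded and eventually satisfies z ∈ Z and θ < 2. In this region Ĥ strictly decreases on {Ĥ = c}. Indeed, ∂_θĤ can be nonzero only for −3 < θ < −2, and there θ̇ = 0 on {Ĥ = c}.

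Suppose that a trajectory stays in {Ĥ > c}. If it ever has θ < −3, it keeps this inequality. Then z follows v₀ and Ĥ → 0, a contradiction. Otherwise θ decreases and is bounded. The limit set of the trajectory is then a compact invariant subset of {Ĥ = c}, which is also impossible.

Hence every trajectory enters {Ĥ ≤ c}, and eventually stays in {Ĥ ≤ c − δ} for some δ > 0. The equation for θ gives θ → 0. From some time on the feedback is v₁, and z tends to 𝒜₁. This proves (iii).

Finally, multiply the coordinate θ by a small constant. This preserves the equation θ̇ = −θ, puts the support of the modification inside O × (−η, η), and gives (iv). ∎

### 5°. Proof of Theorem 1

We choose σ_j ↓ 0 and open sets O_j in the space of (z, y, τ) inductively. Take for O_j the forward orbit under Y_{σ_j} of a small open neighborhood of E_{σ_j}. It contains the origin, and its closure is compact and lies in the basin.

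By Lemma 3, we can then choose σ_{j+1} and O_{j+1} so that the closure of O_{j+1} lies in O_j. We can also arrange that diam O_j → 0.

Join Y_{σ_j} to Y_{σ_{j+1}} by the path

Y_{σ_j} → Y^{σ_j, c_{σ_j}} → Y^{σ_j, 0} → Y^{σ_{j+1}, 0} → Y^{σ_{j+1}, c_{σ_{j+1}}} → Y_{σ_{j+1}}.

The first and last parts are linear interpolations between feedbacks that agree near their common attractor. In the other parts we vary c or σ. After a smooth reparametrization, the attractors along the path form an attractor for the system with frozen parameter. They all lie in E_{σ_j} ∪ E_{σ_{j+1}} ⊂ O_j. On O_j, the feedbacks along the path are bounded by numbers ε_j → 0.

Adjoin a single integrator θ. Begin with the feedback (Y_{σ₁}, −θ) on N₁ = O₁ × (−1, 1). Apply Proposition 3 repeatedly, always using the same variable θ. We obtain nested neighborhoods of the origin

N_j = O_j × (−η_j, η_j), η_j → 0.

The j-th modification is supported in a compact subset of N_j. It makes the feedback equal to (Y_{σ_{j+1}}, −θ) on N_{j+1}, and makes every trajectory in N_j enter N_{j+1}.

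Near any point other than the origin there are only finitely many modifications. The limiting feedback is therefore smooth there. By (iv) it tends to zero at the origin, where we set it equal to zero.

Later modifications do not affect a neighborhood of ∂N_j, so each N_j remains forward invariant. Each trajectory in N_j still enters N_{j+1}, since the later modifications are confined to that set. Thus the origin is asymptotically stable.

The variables (z, y, τ, θ) have total dimension 4n + 2. Since n was increased by one, the controller has dimension 3n + 6 in the original notation. ∎

## 2. Stable Controllability and Stabilizability

We return to the original system (1). A property holds *stably* if it holds for every system in some C^∞ neighborhood of f. Let D²f be the full second derivative at the origin, extended complex bilinearly. For s ∈ ℂ put

K_s = {(x, u) ∈ V_ℂ × ℂᵐ | sx = Ax + Bu}.

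Controllability on V implies that these spaces have dimension m. They depend continuously on s, including s = ∞, where the limit is {0} × ℂᵐ. Consider the condition:

(P) *For every real μ and every real ψ ≠ 0 with ψA = μψ and ψB = 0, there are s with Re s = μ/2 and ζ ∈ K_s such that ψD²f(ζ, ζ̄) < 0.*

**THEOREM 2.** *Suppose that all uncontrollable modes of (1) are real. The following are equivalent:*

*a) the system is stably locally controllable and stably dynamically stabilizable;*

*b) it is stably locally controllable and stably satisfies Brockett's condition;*

*c) conditions (I) and (II) hold;*

*d) conditions (P) and (II) hold.*

*Proof.* Theorem 1 gives (c) ⇒ (a). Brockett's theorem for continuous feedback [3], applied to the system with integrators, gives (a) ⇒ (b).

**I) (b) implies (II).** We use the perturbation from the proof of Proposition 1 in [1]. Let k = dim coker f′, and suppose that ind ψf″ = i < k. Choose linear forms l₁, …, l_i such that ψf″ is nonnegative on their common kernel in ker f′. Choose e₁, …, e_i ∈ ker ψ independent modulo im f′, and e with ψe = 1.

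For small δ > 0 consider

g(ζ) = f(ζ) + δΣ l_j(ζ)e_j + δ|ζ|²e, ζ = (x, u).

Then ψg′ = 0, and ψD²g is positive definite on ker g′. Hence ψg + C|g|² ≥ 0 near the origin for large C. The image of a small neighborhood therefore omits −te for all small t > 0, and g violates Brockett's condition.

**II) (b) implies (P).** Suppose that (P) fails for μ and ψ. Let Π be a projection with kernel V, choose e with ψe = 1, and put

g(ζ) = f(ζ) + εΠx + δ|ζ|²e.

This leaves V and the spaces K_s unchanged and shifts the uncontrollable modes by ε. The eigenvalue corresponding to ψ becomes μ′ = μ + ε.

Fix δ > 0. For sufficiently small ε ≠ 0, no uncontrollable mode lies on the line Re s = μ′/2. By continuity, on this line we also have

ψD²g(ζ, ζ̄) ≥ δ|ζ|², ζ ∈ K_s. (6)

The matrix (sI − A − εΠ, −B) then has kernel K_s and a right inverse that is bounded uniformly on the line.

Take a trajectory of g with x(0) = x(T) = 0 and |ζ(t)| ≤ η. Extend ζ̃(t) = e^{−μ′t/2}ζ(t) by zero. It satisfies the correspondingly shifted linear equation, with an error of L² norm O(η)‖ζ̃‖₂. Its Fourier transform at ω therefore differs from a section of K_{μ′/2+iω} by O(η)‖ζ̃‖₂ in L². Plancherel's theorem and (6) give

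0 = ∫₀ᵀ d(e^{−μ′t}ψx) = ½∫ψD²g(ζ̃, ζ̃) dt + O(η)‖ζ̃‖₂² ≥ (δ/2 − Cη)‖ζ̃‖₂².

The constant C is independent of T. For small η the trajectory is thus zero. Since g has no nontrivial small loop at the origin, it is not locally controllable.

**III) (P) implies (I).** For ψ ∈ V^⊥, and a solution ζ of the linearized system with compact support in (0, ∞), put

q_ψ(ζ) = ∫ψe^{−tA}D²f(ζ(t), ζ(t)) dt.

Up to the invertible change of covector ψ ↦ ψe^{−TA}, these are the scalar projections of the Hessians F_T″.

The covectors for which q_ψ is nonnegative form a closed cone. By translation of ζ, this cone is invariant under ψ ↦ ψe^{−tA} for t ≥ 0. Suppose that it contains a nonzero ψ. The uncontrollable modes are real, so

ψe^{−tA} = tʲe^{−μt}(ψ₀ + o(1))

for some j ≥ 0 and some nonzero ψ₀ ∈ V^⊥ with ψ₀A = μψ₀. The cone then contains ψ₀.

Take s and ζ₀ ∈ K_s from (P) for ψ₀. If s is real, we can take ζ₀ real. Follow the solution Re(e^{st}ζ₀) for a long time R. Using controllability on V, join its beginning and end to zero on unit intervals.

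Since |e^{st}|² = e^{μt}, these connections contribute O(1) to q_{ψ₀}. The middle part contributes

cR ψ₀D²f(ζ₀, ζ̄₀) + O(1),

with c = 1 for real s and c = 1/2 otherwise. For large R the total is negative, a contradiction.

Every nonzero ψ thus has a negative variation. By compactness, ind F_{T₀} ≥ 1 for some T₀. Inequality (2) gives ind F_{nT₀} ≥ n, which implies (I). Hence (d) ⇒ (c), and the proof is complete. ∎

**Remark 1.** Parts I and II do not use the assumption on the modes. Conditions (P) and (II) are therefore necessary for (a) for every smooth system. When the modes are real, Theorems 1 and 2 also show that C^∞ and C² perturbations give the same notion in (a).

**Remark 2.** Consider

ẋ₁ = u₁, ẋ₂ = u₂, ẋ₃ = x₁u₂ − x₂u₁ + ax₃ + q(x₁, x₂, x₃),

where q is a quadratic form. Condition (P) always holds, as one sees by taking |Im s| large. Thus (a) holds exactly when a ≠ 0 or q takes both signs.

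For the system ẋ = u, ẏ = x², with x, y, u ∈ ℂ, both (P) and Brockett's condition hold. However, f has corank 2 and index 1, so arbitrarily close systems violate Brockett's condition. This shows why mere indefiniteness of the Hessian cannot replace the comparison of index with corank in (II).

## LITERATURE CITED

1. A. A. Agrachev and R. V. Gamkrelidze, "Quasi-extremality for control systems," Itogi Nauki i Tekhniki, Sovrem. Probl. Mat., Noveishie Dostizheniya, 35, 109–134 (1989).
2. R. W. Brockett, "Asymptotic stability and feedback stabilization," in: Differential Geometric Control Theory, Birkhäuser (1983), pp. 181–191.
3. J. Zabczyk, "Some comments on stabilizability," Appl. Math. Optim., 19, 1–9 (1989).
4. J.-M. Coron, "A necessary condition for feedback stabilization," Systems Control Lett., 14, 227–232 (1990).
5. J.-M. Coron and L. Praly, "Adding an integrator for the stabilization problem," Systems Control Lett., 17, 89–104 (1991).
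6. F. H. Clarke, Yu. S. Ledyaev, E. D. Sontag, and A. I. Subbotin, "Asymptotic controllability implies feedback stabilization," IEEE Trans. Automat. Control, 42, 1394–1407 (1997).
7. J.-M. Coron, "On the stabilization in finite time of locally controllable systems by means of continuous time-varying feedback law," SIAM J. Control Optim., 33, 804–833 (1995).
8. M. Kawski, "Stabilization of nonlinear systems in the plane," Systems Control Lett., 12, 169–175 (1989).
9. J.-M. Coron, Control and Nonlinearity, Amer. Math. Soc. (2007).
10. J.-M. Coron, "Phantom tracking method, homogeneity and rapid stabilization," Math. Control Relat. Fields, 3, 303–322 (2013).
11. C. Prieur and L. Praly, "Uniting local and global controllers," Proc. 38th IEEE Conf. on Decision and Control (1999).
12. C. Conley, Isolated Invariant Sets and the Morse Index, Amer. Math. Soc. (1978).
13. Y. Gutman, "Mean dimension and Jaworski-type theorems," Proc. London Math. Soc., 111, 831–850 (2015).
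14. A. A. Agrachev, F. Boarotto, and A. Lerario, "Homotopically invisible singular curves," arXiv:1603.08937.
15. V. A. Yakubovich, "A frequency theorem in control theory," Sibirsk. Mat. Zh., 14, 384–420 (1973).
16. K. Beauchard and F. Marbach, "Quadratic obstructions to small-time local controllability for scalar-input systems," J. Differential Equations, 264, 3704–3774 (2018).
17. A. A. Agrachev and Yu. L. Sachkov, Control Theory from the Geometric Viewpoint, Springer (2004).
18. F. W. Wilson, "Smoothing derivatives of functions and applications," Trans. Amer. Math. Soc., 139, 413–428 (1969).
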